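# Counterfactual Bounds in Markov Decision Processes: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Lally, Kazemi and Paoletti gave closed-form, tight bounds on the counterfactual transition probabilities of a finite Markov Decision Process (MDP) under counterfactual stability and counterfactual monotonicity. Their proof combines an induction over state-action pairs with a long case analysis. We prove the same theorem, with no extra hypotheses, in about a page. A coin toss realises every admissible family of counterfactual distributions. The admissible distributions for each state-action pair then form a box cut by a hyperplane, from which all the bounds can be read off. The argument also gives the bounds under weaker assumptions, and shows that the resulting interval MDP contains no spurious models.

## 1 Introduction

An MDP specifies how likely each next state is under each action. Counterfactual inference asks a finer question: given the transition that occurred, what would have happened from another state, or under another action? The answer depends on the underlying structural causal model (SCM), which the transition probabilities do not determine.

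*Partial counterfactual inference* therefore reports the range of answers over all compatible SCMs. For one step of an MDP, the canonical SCMs of Zhang et al. [12] express this range through a linear program with exponentially many variables. Lally, Kazemi and Paoletti [6] add two causal assumptions to this program and solve it in closed form. Their formulas are short, but their proof treats eighteen cases, constructing causal models to attain the individual bounds.

**Contributions.** We give a short, self-contained proof of the main result of [6] (Theorems 4.1–4.3 in both papers). We describe the whole set of feasible counterfactual distributions before optimising anything. After that, a single feasible point is enough to establish that every bound is attained, so no extremal models need to be constructed. The companion results in Appendices C and D.2 of [6] follow in a few lines each. The complete proofs are in Appendix A.

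## 2 Background

This section fixes notation and reviews the work on which we build.

**Markov Decision Processes.** Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, and let $P$ be the transition function. For a pair $x=(s,a)$ in $\mathcal X=\mathcal S\times\mathcal A$, write $q_x=P(\cdot\mid s,a)$. We fix an observed transition $s_t,a_t\to s_{t+1}$ and put

$$o=(s_t,a_t),\qquad y=s_{t+1},\qquad p=q_o,\qquad \alpha=p(y)>0 .$$

The point mass at $y$ is $\delta_y$. Inequalities between vectors are coordinatewise.

**Partial Counterfactual Inference.** Linear programs over response functions go back to Balke and Pearl [1], and Zhang et al. [12] develop canonical SCMs for general causal graphs. Li and Pearl [8] give closed-form bounds for categorical variables, and Shu and Li [10] prove sharpness for a general family of such bounds. Neither work imposes the assumptions considered here. Haugh and Singal [4, 5] work with joint laws of potential outcomes in dynamic models and encode counterfactual stability as linear constraints.

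The closest work is [6], which contains the only earlier proof of Theorems 4.1–4.3 that we know of. Its authors' later extension to uncertain MDPs [7] takes these theorems as its starting point.

**Conditioning and Probability Intervals.** Our proof uses two classical ideas, and we prove what we need of each.

- A distribution bounded by a multiple of another can be obtained from it by conditioning on a larger space. This is the superconditioning argument of Diaconis and Zabell [3]. We apply it to all pairs at once by conditionally independent sampling, as in the gluing of couplings [11].
- The range of one coordinate of an interval-constrained probability vector has an explicit formula, familiar from the reachable probability intervals of de Campos et al. [2].

## 3 Partial Counterfactual Inference via Canonical SCMs

We state the linear program of [6, Eqs. (3)–(6)] in probabilistic notation.

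### 3.1 Optimisation Procedure

Each exogenous value of a canonical SCM is a function $\mathcal X\to\mathcal S$. The model is thus a distribution $\theta$ over these functions, and we write $F$ for a random function with law $\theta$. We call $\theta$ *compatible* with the MDP if

$$\Pr\nolimits_\theta\big(F(x)=z\big)=q_x(z)\qquad\text{for all }x\in\mathcal X,\ z\in\mathcal S. \tag{1}$$

A compatible $\theta$ *induces* the counterfactual distributions

$$r_x(z)=\Pr\nolimits_\theta\big(F(x)=z\mid F(o)=y\big)=\frac{\Pr_\theta\big(F(x)=z,\ F(o)=y\big)}{\alpha}. \tag{2}$$

For $x=(\tilde s,\tilde a)$ and $z=\tilde s'$, this is the quantity $\widetilde P_t(\tilde s'\mid\tilde s,\tilde a)$ of [6].

### 3.2 Incorporating Additional Assumptions

**Definition 3.1 (Counterfactual stability [9], as imposed in [6]).** For $x\ne o$, let

$$C_x=\Big\{z\neq y:\ p(z)>0\ \text{ and }\ \frac{q_x(z)}{p(z)}\le\frac{q_x(y)}{\alpha}\Big\}.$$

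Stability requires

$$r_x(z)=0\qquad\text{for all }x\neq o,\ z\in C_x. \tag{CS}$$

**Definition 3.2 (Counterfactual monotonicity [6]).** Monotonicity requires, for every $x$,

$$r_x(y)\ge q_x(y), \tag{Mon1}$$

$$r_x(z)\le q_x(z)\qquad\text{for all }z\ne y\text{ with }p(z)>0. \tag{Mon2}$$

In places, [6] omits these inequalities when their right-hand side is zero. They then hold automatically by (1) and (2), so the program is the same.

We call $\theta$ *feasible* if it is compatible and satisfies (CS), (Mon1) and (Mon2) for all pairs simultaneously. The linear program asks for

$$\mathrm{LB}_x(z)=\min_{\theta\text{ feasible}}r_x(z),\qquad \mathrm{UB}_x(z)=\max_{\theta\text{ feasible}}r_x(z). \tag{3}$$

## 4 Deriving Analytical Bounds

The next three statements together form the main theorem of [6]. The proof also shows that a feasible $\theta$ always exists.

**Theorem 4.1 (Observed pair).** $\mathrm{LB}_o=\mathrm{UB}_o=\delta_y$.

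**Theorem 4.2 (Disjoint supports).** If $q_x$ and $p$ have disjoint supports, then for every $z\in\mathcal S$,

$$\mathrm{UB}_x(z)=\min\Big(1,\frac{q_x(z)}{\alpha}\Big),\qquad \mathrm{LB}_x(z)=\max\Big(0,\frac{q_x(z)-(1-\alpha)}{\alpha}\Big).$$

**Theorem 4.3 (Overlapping supports).** If $x\neq o$ and the supports of $q_x$ and $p$ intersect, then for every $z\in\mathcal S$,

$$\mathrm{UB}_x(z)=\begin{cases}
\min\big(\alpha,\ q_x(y)\big)/\alpha & \text{if } z=y,\\
0 & \text{if } z\in C_x,\\
\min\big(q_x(z),\ 1-q_x(y)\big) & \text{if } z\notin C_x\cup\{y\}\text{ and } p(z)>0,\\
\min\big(q_x(z)/\alpha,\ 1-q_x(y)\big) & \text{if } p(z)=0,
\end{cases}$$

$$\mathrm{LB}_x(z)=\begin{cases}
\max\big(q_x(y),\ 1-\sum_{w\ne y}\mathrm{UB}_x(w)\big) & \text{if } z=y,\\
0 & \text{if } z\in C_x,\\
\max\big(0,\ 1-\sum_{w\ne z}\mathrm{UB}_x(w)\big) & \text{otherwise.}
\end{cases}$$

**Proof Sketch.** Appendix A.1 carries out three steps.

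1. **Eliminating $\theta$.** Compatibility imposes exactly the conditions $r_o=\delta_y$ and $\alpha r_x\le q_x$. Apart from normalisation, every constraint therefore bounds a single number $r_x(z)$.
2. **Finding one feasible point.** Moving the mass that $q_x$ puts on $C_x$ to the observed state $y$ meets all these bounds.
3. **Reading off the bounds.** A coordinate of $r_x$ is limited only by its own interval and by the mass that the other coordinates can hold.

**Relation to Existing Work.** Theorem 4.2 consists of the Fréchet bounds for the intersection of two events, divided by $\alpha$. Its agreement with [8] is shown in [6, Appendix E]. Two of our calculations also have counterparts in [6]. The residual mass $q_x-\alpha r_x$ appears for a single pair in its Appendix D.2, and the stability inequalities are summed over $C_x$ in its Lemma D.4. Here the former yields one model for all pairs at once, and the latter is needed only to check one explicit point.

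**Flexibility of Assumptions.** Dropping assumptions only widens the intervals in Step 1. This gives the two variants in [6, Appendix C], which we prove in Appendix A.2.

**Theorem 4.4.** In both settings below, Theorem 4.1 still holds, and the bounds for $x\neq o$ are as follows.

(a) If only compatibility is required, the formulas of Theorem 4.2 hold regardless of the supports.

(b) If only compatibility and (CS) are required, then $\mathrm{UB}_x(z)$ is $0$ on $C_x$ and $\min(1,q_x(z)/\alpha)$ elsewhere, and
$$\mathrm{LB}_x(z)=\max\Big(0,\ 1-\sum_{w\ne z}\mathrm{UB}_x(w)\Big).$$
This lower bound vanishes on $C_x$, and for disjoint supports both bounds equal those of Theorem 4.2.

## 5 Robust Counterfactual Policies

Applying the bounds at each step of an observed path gives an *interval counterfactual MDP*, on which [6] computes robust policies by pessimistic value iteration. For the worst-case value to be exact, the bounds must be more than individually tight: any distributions chosen within the intervals must come from one causal model. As in [6], each time step has its own $\theta$, so it suffices to consider one step.

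**Theorem 5.1 ([6, Appendix D.2]).** A family of distributions $(r_x)_{x\in\mathcal X}$ is induced by a feasible $\theta$ if and only if $\mathrm{LB}_x\le r_x\le\mathrm{UB}_x$ for every $x$.

The proof is in Appendix A.3.

## 6 Evaluation

**Worked Example.** In Figure 1 of [6], the state space is $\{s_0,s_1,s_2\}$, with $y=s_0$, $p=(0.1,0.5,0.4)$ and $q_x=(0.08,0.1,0.82)$. Here $C_x=\{s_1\}$, and the constraints on the distribution $r_x$ become

$$(0.08,\,0,\,0)\le r_x\le(0.8,\,0,\,0.82).$$

Step 2 gives the feasible point $(0.18,0,0.82)$. Step 3 gives the intervals $[0.18,0.8]$, $[0,0]$ and $[0.2,0.82]$, in agreement with that figure.

**Comparison of the Proofs.** Table 1 shows what replaces each part of the original argument.

| Task | Appendix D of [6] | This paper |
|---|---|---|
| One SCM for all pairs | Induction over pairs | One coin toss |
| Attaining the bounds | Eighteen cases, four lemmas | One feasible point, one interval calculation |
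| No spurious models | A second induction | Immediate from the main proof |

*Table 1: The two proofs compared.*

## 7 Conclusion

Under stability and monotonicity, the feasible counterfactual transition functions form a product of boxes, each intersected with the probability simplex. The closed-form bounds, their tightness and the exactness of the interval MDP all follow from this description.

**Future Work.** The program studied here, like that of [6], imposes its assumptions at one observed transition. Imposing them at every possible observation, or requiring the same $\theta$ at all time steps as in [4, 5], gives different problems that our argument does not address.

## References

[1] A. Balke and J. Pearl. Counterfactual probabilities: Computational methods, bounds and applications. *UAI*, 1994.

[2] L. M. de Campos, J. F. Huete and S. Moral. Probability intervals: A tool for uncertain reasoning. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems* 2(2):167–196, 1994.

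[3] P. Diaconis and S. L. Zabell. Updating subjective probability. *Journal of the American Statistical Association* 77(380):822–830, 1982.

[4] M. Haugh and R. Singal. Counterfactual analysis in dynamic latent-state models. *ICML*, 2023. arXiv:2205.13832.

[5] M. Haugh and R. Singal. A counterfactual analysis of the dishonest casino. arXiv:2405.15120, 2024.

[6] J. Lally, M. Kazemi and N. Paoletti. Robust counterfactual inference in Markov decision processes. *AAMAS*, 2026. Full version: arXiv:2502.13731.

[7] J. Lally, M. Kazemi and N. Paoletti. Robust counterfactuals for Markov decision processes under statistical and causal uncertainties. arXiv:2610.20210, 2026.

[8] A. Li and J. Pearl. Probabilities of causation with nonbinary treatment and effect. *AAAI*, 2024. arXiv:2208.09568.

[9] M. Oberst and D. Sontag. Counterfactual off-policy evaluation with Gumbel-max structural causal models. *ICML*, 2019. arXiv:1905.05824.

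[10] X. Shu and A. Li. Unified sharp bounds on probabilities of causation. arXiv:2610.27398, 2026.

[11] C. Villani. *Optimal Transport: Old and New*, Chapter 1. Springer, 2009.

[12] J. Zhang, J. Tian and E. Bareinboim. Partial counterfactual identification from observational and experimental data. *ICML*, 2022.

## Appendix A: Proofs

### A.1 Counterfactual Transition Probability Bounds

We prove Theorems 4.1–4.3 together.

**Step 1: Eliminating $\theta$.** We claim that a family of distributions $(r_x)$ is induced by a compatible $\theta$ if and only if

$$r_o=\delta_y\qquad\text{and}\qquad \alpha r_x\le q_x\ \text{ for all }x. \tag{4}$$

Necessity is immediate from (1) and (2). Conversely, assume (4). The vector $q_x-\alpha r_x$ is nonnegative and has total mass $1-\alpha$, so

$$q_x=\alpha r_x+(1-\alpha)r'_x$$

for some distribution $r'_x$ (arbitrary if $\alpha=1$). Toss one coin that shows heads with probability $\alpha$. Given the result, draw the values $F(x)$ independently, from $r_x$ on heads and from $r'_x$ on tails. Then each $F(x)$ has law $q_x$, which is (1). Heads implies $F(o)=y$, and both events have probability $\alpha$, so they coincide almost surely. Conditioning on $F(o)=y$ is therefore conditioning on heads, under which $F(x)$ has law $r_x$. This proves the claim.

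Now add (CS), (Mon1) and (Mon2) to (4). For $x=o$, the distribution $\delta_y$ meets every requirement, and we set $K_o=\{\delta_y\}$. For $x\ne o$, since $\alpha\le1$, the requirements say exactly that $r_x$ lies in

$$K_x=\Big\{r\in\mathbb R^{\mathcal S}:\ \ell_x\le r\le c_x,\ \sum_z r(z)=1\Big\}, \tag{5}$$

where

$$\ell_x=q_x(y)\,\delta_y,\qquad
c_x(z)=\begin{cases}
0 & \text{if } z\in C_x,\\
q_x(z)/\alpha & \text{if } z=y\text{ or }p(z)=0,\\
q_x(z) & \text{otherwise.}
\end{cases}$$

Hence *the families induced by feasible models are exactly the elements of $\prod_x K_x$.*

**Step 2: Finding one feasible point.** Let $x\neq o$, and obtain a distribution $r$ from $q_x$ by moving all the mass on $C_x$ to $y$. Clearly $r\ge\ell_x$, and $r(z)\le c_x(z)$ for $z\neq y$. At $y$, the definition of $C_x$ gives

$$r(y)=\sum_{z\in C_x\cup\{y\}}q_x(z)\ \le\ \frac{q_x(y)}{\alpha}\sum_{z\in C_x\cup\{y\}}p(z)\ \le\ \frac{q_x(y)}{\alpha}=c_x(y).$$

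So $r\in K_x$, and every factor of the product is nonempty. Consequently a feasible $\theta$ exists, and $\mathrm{LB}_x(z)$ and $\mathrm{UB}_x(z)$ are the minimum and maximum of $r(z)$ over $K_x$ alone. For $x=o$, this is Theorem 4.1.

**Step 3: Reading off the bounds.** Fix $x\ne o$ and a state $z$, and drop the subscript $x$. As the coordinates $r(w)$ with $w\ne z$ range over their intervals $[\ell(w),c(w)]$, their sum takes every value between the sums of the endpoints. So $v$ is the $z$-coordinate of a point of $K$ if and only if

$$\ell(z)\le v\le c(z)\qquad\text{and}\qquad\sum_{w\neq z}\ell(w)\le 1-v\le\sum_{w\ne z}c(w).$$

Since $K$ is nonempty, it follows that

$$\mathrm{UB}(z)=\min\Big(c(z),\ 1-\sum_{w\ne z}\ell(w)\Big),\qquad
\mathrm{LB}(z)=\max\Big(\ell(z),\ 1-\sum_{w\ne z}c(w)\Big). \tag{6}$$

Every $r\in K$ satisfies $r\le\mathrm{UB}\le c$, so replacing $c$ by $\mathrm{UB}$ in (5) leaves $K$ unchanged. The same calculation therefore also gives

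$$\mathrm{LB}(z)=\max\Big(\ell(z),\ 1-\sum_{w\ne z}\mathrm{UB}(w)\Big). \tag{7}$$

It remains to substitute $\ell$ and $c$. The sum $\sum_{w\neq z}\ell(w)$ equals $0$ for $z=y$ and $q(y)$ otherwise, so (6) gives the four upper bounds of Theorem 4.3. Its first and third lower bounds are (7), and its second holds because every $r\in K$ vanishes on $C$.

If the supports are disjoint, then $q$ vanishes wherever $p$ is positive, including at $y$. Thus $\ell=0$ and $c=q/\alpha$, and (6) becomes

$$\mathrm{UB}(z)=\min\Big(\frac{q(z)}{\alpha},\,1\Big),\qquad \mathrm{LB}(z)=\max\Big(0,\ 1-\frac{1-q(z)}{\alpha}\Big). \tag{8}$$

This is Theorem 4.2. ∎

### A.2 Bounds under Weaker Assumptions

*Proof of Theorem 4.4.* Step 1 applies with the same $K_o$ and with $\ell_x=0$ for $x\neq o$. In (a), $c_x=q_x/\alpha$. In (b), $c_x$ is $0$ on $C_x$ and $q_x/\alpha$ elsewhere. The sets $K_x$ can only grow, so they remain nonempty, and (6) and (7) still hold. Part (a) is then (8). In part (b), the formulas are (6) and (7), and every $r\in K_x$ vanishes on $C_x$. For disjoint supports we again have $c_x=q_x/\alpha$, which gives (8). ∎

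### A.3 Every Choice within the Intervals Is Feasible

*Proof of Theorem 5.1.* Necessity follows from the definition (3). Conversely, suppose that the distributions $r_x$ satisfy $\mathrm{LB}_x\le r_x\le\mathrm{UB}_x$. Then $r_o=\delta_y$, and for $x\neq o$, (6) gives

$$\ell_x\le\mathrm{LB}_x\le r_x\le\mathrm{UB}_x\le c_x.$$

The family thus lies in $\prod_xK_x$, so by Step 1 it is induced by a feasible $\theta$. ∎
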